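\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ed}{\mathsf E}
\newcommand{\nd}{\mathfrak n}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Convergence and collapse of eigenmaps]{Convergence and collapse of eigenmaps on finitely ramified fractals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence theorems for Laplacian eigenmaps usually begin with a space on which the limiting Laplacian is known to exist. On a fractal it may not exist, even for a slightly biased sample from the Sierpinski gasket. We prove that the eigenmaps converge regardless. Take any connected post-critically finite self-similar set and any self-similar sampling measure, and average over neighboring cells of level $m$. As $m\to\infty$ in a residue class modulo a fixed integer, each nonzero eigenvalue is asymptotic to a finite product $c\rho^m m^{a_1}(\log m)^{a_2}\cdots$, and the eigenmaps converge to those of a Laplacian on a quotient of the fractal. The same holds almost surely for random graph Laplacians. The proof determines the asymptotics of every orbit of the renormalization map for Dirichlet forms, without assuming a fixed point. On the gasket we find exactly when the eigenmaps collapse, and we compute the critical exponent.
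\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Laplacian eigenmaps \cite{BN03,CL06} represent a data set by low eigenvectors of a neighborhood graph. Their convergence on manifolds is well understood \cite{BIK15,GT20}, and the sampling error can be controlled on metric spaces with a Poincar\'e inequality \cite{Div26}. Akwei et al.\ \cite[Section 2.2]{AAB} asked when averaging operators on a singular space can be rescaled to converge to a Laplacian, and how the answer depends on the sampling distribution. They stated conjectures for the uniform measure on the Sierpinski gasket, and pointed to self-similar sets carrying a Dirichlet form as a class for further study.

There is an obstacle to a general theory of this kind. If the cells of a self-similar set are sampled with probabilities $p_i$, their conductances are proportional to $p_i^2$. The expected limit is a self-similar energy with these weights, which corresponds to a fixed ray of a nonlinear renormalization map. Often there is no such ray. On the gasket there is none for the probabilities $(0.36,0.36,0.28)$.

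We show that convergence does not need one. Theorem~\ref{thm:main} gives the convergence of all eigenvalues and eigenmaps on every connected post-critically finite set, for every choice of the $p_i$. It assumes neither symmetry nor a harmonic structure. The limit may identify points of the fractal, and the rescaling need not be a power of the cell size. Theorem~\ref{thm:SG} shows that both effects occur on the gasket.

The main step is Theorem~\ref{thm:ren}, which describes the orbits of an arbitrary renormalization map. In Section~\ref{sec:approx} we construct a non-oscillating curve that is an orbit up to summable errors. In Section~\ref{sec:conv} we show that true orbits cannot rotate around it. Sections~\ref{sec:eig} and~\ref{sec:SG} apply this to eigenmaps.

\section{Framework}

\subsection{Laplacian operators}

Let $K$ be a connected self-similar set generated by injective contractions $F_1,\dots,F_N$, $N\ge2$. For a word $w$ of length $|w|=m$ put $F_w=F_{w_1}\circ\dots\circ F_{w_m}$, and call $K_w=F_w(K)$ an $m$-cell. An infinite word $\omega$ is an address of a point $\pi(\omega)$. We write $\omega|_m$ for its first $m$ letters and $\omega^+$ for the result of deleting its first letter.

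An address is critical if its point lies in two different $1$-cells. Deleting one or more initial letters from the critical addresses gives the set $\cP$ of \emph{terminals}. We assume that $\cP$ is finite, that is, $K$ is post-critically finite (p.c.f.) \cite{Kig01}.

Fix $p_i>0$ with $\sum p_i=1$, and put $p_w=p_{w_1}\cdots p_{w_m}$ and $Z=\sum p_i^2$. Define self-similar probability measures by
\[
\nu(K_w)=p_w,\qquad \mu(K_w)=p_w^2/Z^{|w|}.
\]
We sample from $\nu$, and $\mu$ will be the limit of the stationary distributions. Only countably many points have two addresses, so we may regard functions on $K$ as functions of the address. Write $w\sim w'$ if $|w|=|w'|$ and $K_w\cap K_{w'}\ne\emptyset$.

\begin{df}
For $x\in K_w$, $|w|=m$, let $U_m(x)=\bigcup_{w'\sim w}K_{w'}$. The averaging Laplacian is
\[
\cL_mf(x)=\frac1{\nu(U_m(x))}\int_{U_m(x)}\bigl(f(y)-f(x)\bigr)\,d\nu(y).
\]
The random graph Laplacian $\cL_{m,n}$ is obtained by replacing $\nu$ with the empirical measure of $n$ independent samples from $\nu$.
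\end{df}

These are the operators of the cellular semimetric in \cite[Section 6.3]{AAB}. On functions with mean zero in every $m$-cell, $\cL_m=-I$. On functions of \emph{level $m$}, meaning those constant on $m$-cells, $-\cL_m$ is the operator of the form $\cE_m$ relative to $M_m$, where
\[
\cE_m(f)=\frac12\sum_{w\sim w'}p_wp_{w'}\bigl(f(w)-f(w')\bigr)^2,\qquad
M_m(f)=\sum_{w\sim w'}p_wp_{w'}f(w)^2 .
\]
Let $0=\lambda_{0,m}<\lambda_{1,m}\le\cdots$ be its eigenvalues, with eigenfunctions $\phi_{j,m}$ orthonormal for $M_m/M_m(1)$.

\begin{df}\label{df:ren}
Let $V\subset V'$ be finite sets, $\#V\ge2$. Take finitely many weights $c_a>0$ and maps $\iota_a:V\to V'$, not necessarily injective, such that a function on $V'$ which is constant on every $\iota_a(V)$ is constant. The associated \emph{renormalization map} acts on positive definite quadratic forms on $H=\R^V/\mathrm{constants}$ by
\[
(\Lambda E)(u)=\min\Bigl\{\sum_ac_aE(v\circ\iota_a):v\in\R^{V'},\ v|_V=u\Bigr\}.
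\]
\end{df}

A form obtained by minimizing over extensions is called a trace. The map $\Lambda$ is monotone and homogeneous, so it does not increase the distance
\[
d(E,E')=\max_{u\ne0}\bigl|\log\bigl(E(u)/E'(u)\bigr)\bigr|.
\]
Let $\Ed$ be the set of edges of the complete graph on $V$, each with a fixed orientation. We write $u(e)$ for the increment of $u$ along $e$.

\subsection{Main results and some known results}

A \emph{rate} is a finite product
\[
\rho^m\,m^{a_1}(\log m)^{a_2}(\log\log m)^{a_3}\cdots,\qquad \rho>0,\ a_i\in\R,
\]
and $\rho$ is its base. We give a rate the value $1$ at the small $m$ where this formula fails.

\begin{thm}\label{thm:main}
For every $K$ and $(p_i)$ as above there are an integer $q\ge1$ and rates $\mathfrak r_1,\mathfrak r_2,\dots$ with base less than $1$, all equal to one rate $\mathfrak r$ for $j\ge\#\cP$, such that the following hold as $m\to\infty$ in any fixed residue class modulo $q$.
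\begin{enumerate}
\item For each $j\ge1$, $\lambda_{j,m}/\mathfrak r_j(m)$ has a positive finite limit.
\item There is an orthonormal sequence $\phi_0=1,\phi_1,\dots$ in $L^2(\mu)$ with the following property. Each maximal set $J$ of indices whose eigenvalues have ratios tending to $1$ is finite, and for suitable orthogonal matrices $O_m$,
\[
O_m(\phi_{j,m})_{j\in J}\longrightarrow(\phi_j)_{j\in J}\quad\text{in }L^2(\mu).
\]
The convergence is uniform if the base of $\mathfrak r$ is less than $p_{\min}^2/Z$.
\item The closed span of the $\phi_j$ is $L^2(K,\mathcal B,\mu)$ for a sub-$\sigma$-algebra $\mathcal B$. On this space $\cL\phi_j=-\bigl(\lim\lambda_{j,m}/\mathfrak r(m)\bigr)\phi_j$ defines a self-adjoint Markov generator with compact resolvent.
\item If $m=m(n)$ and $np_{\min}^m/\log n\to\infty$, then almost surely (1) and (2) hold for $\cL_{m,n}$, with the same limits.
\end{enumerate}
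\end{thm}

\begin{thm}\label{thm:ren}
For every renormalization map there are a spanning tree $T\subset\Ed$, rates $b_f$, $f\in T$, and an integer $q\ge1$ with the following property. For each positive definite $E$ and each residue class modulo $q$ there is a positive definite matrix $Y$ such that
\[
d\Bigl(\Lambda^mE,\ \sum_{f,f'\in T}Y_{ff'}\sqrt{b_f(m)b_{f'}(m)}\;u(f)u(f')\Bigr)\longrightarrow0
\]
in that class. In particular, in that class every effective resistance of $\Lambda^mE$ is asymptotic to a constant times a rate.
\end{thm}

A period cannot be avoided in Theorem~\ref{thm:ren}, since $\Lambda$ may simply permute $V$. Theorem~\ref{thm:main} concerns cellular neighborhoods, and we do not treat Euclidean balls.

Earlier work on $\Lambda$ centers on eigenforms, that is, nondegenerate solutions of $\Lambda E=cE$. Lindstr\o m \cite{Lin90} found them on nested fractals, and Metz \cite{Met95} studied $\Lambda$ in Hilbert's projective metric. Sabot \cite{Sab97} gave criteria for existence and nonexistence, and Hambly, Metz and Teplyaev \cite{HMT06} obtained eigenforms for suitably chosen weights. Examples without an eigenform go back to \cite{HHW87}, and Peirone \cite{Pei19} found a p.c.f.\ set which has none for any weights.

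The closest result to Theorem~\ref{thm:ren} is Peirone's theorem \cite{Pei00} that the normalized iterates converge \emph{when an eigenform exists}. The homogenization theorems on nested fractals \cite{KK96,CJQ26} also belong to that situation. For ball averages, subsequential limits are obtained in \cite{ARB23} assuming a Poincar\'e inequality. We know of no general convergence theorem without such hypotheses.

Our proof borrows several ideas. Discounted fixed points combined with real algebraic geometry come from stochastic games \cite{BK76}. The holomorphic extension of $\Lambda$ was used by Sabot \cite{Sab03}. Lemma~\ref{lem:rot} uses Kusuoka's random products of harmonic extension matrices \cite{Kus89}, and is in the spirit of Hino's theorem on martingale dimension \cite{Hin08}. Lemma~\ref{lem:lin} is a diagonalization argument of Levinson type.

\section{Approximate orbits of the renormalization map}\label{sec:approx}

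For $x\in[0,\infty)^{\Ed}$ put $E_x(u)=\sum_ex_eu(e)^2$, and let $\cD$ be the set of $x$ for which $E_x$ is positive definite. We identify $x$ with $E_x$. Products and powers of vectors are taken coordinatewise. The map $\Lambda$ is rational, and it preserves $\cD$ because a trace of a Dirichlet form is a Dirichlet form.

Let $x_e^*=\min\{E_x(u):u(e)=1\}$ be the effective conductance. Then $1/x^*$ is a metric on $V$, and
\begin{equation}\label{eq:star}
x_e\le x_e^*,\qquad x_e^*u(e)^2\le E_x(u).
\end{equation}
Hence $d(x,x^*)\le\log\#\Ed$. Also, changing each $x_e$ by at most $\delta x_e^*$ moves $x$ a distance $O(\delta)$ when $\delta$ is small.

\subsection{Monomials and gauges}

A \emph{monomial} in $\tau=(\tau_0,\dots,\tau_k)$ is a product of real powers of the $\tau_j$. A \emph{wedge} is a set
\[
\{\tau:\ \tau_k\ge C,\ \tau_{j-1}\ge\tau_j^C\text{ for }1\le j\le k\},\qquad C>1.
\]
We write $\tau\to\infty$ if $\tau$ eventually lies in every wedge. Monomials are then ordered in size by the lexicographic order of their exponents. We use the Tarski--Seidenberg theorem freely \cite{BCR98}.

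\begin{lem}\label{lem:transfer}
A semialgebraic condition on finitely many monomials either holds on a wedge or fails on a wedge. A nonnegative semialgebraic function of finitely many monomials is, on a wedge, either zero or comparable to a monomial.
\end{lem}

\begin{proof}
The condition is determined by the signs of finitely many linear combinations of monomials. On a wedge each nonzero combination is dominated by its leading term.

By the first assertion, on a wedge the function $F$ satisfies a fixed nontrivial equation $\sum_lQ_lF^l=0$, whose coefficients are such combinations. If $F\ne0$, the two largest terms are comparable, and their indices $l,l'$ are constant on a wedge. Thus $F\asymp|Q_l/Q_{l'}|^{1/(l'-l)}$.
\end{proof}

Along $\tau(t)=(e^t,t,\log t,\dots)$ the monomials become rates. The rates generate a Hardy field over $\R$, and its real closure $\cH$ is again a Hardy field \cite{Rob72}. Thus the germs in $\cH$ are eventually monotone, and $\cH$ is closed under semialgebraic operations. By Lemma~\ref{lem:transfer}, each nonzero element of $\cH$ is asymptotic to a constant times a rate.

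A \emph{gauge} of depth $k$ is a list $z_0,\dots,z_k\in\R^{\Ed}$ such that the vectors $z(e)=(z_{0,e},\dots,z_{k,e})$ satisfy, in lexicographic order,
\begin{equation}\label{eq:ultra}
z(e)\ge\min\{z(e'),z(e'')\}\quad\text{whenever $e,e',e''$ form a triangle.}
\end{equation}
Put $y_0=1$, $y_j=(\tau_1\cdots\tau_j)^{-1}$ and
\[
b_e=\prod_{j=0}^k\tau_j^{z_{j,e}},\qquad
\sigma_e=\exp(z_{0,e})\Bigl(1+\sum_{j=1}^kz_{j,e}y_j\Bigr).
\]
Along $\tau(t)$ we have $y_j=(\log\tau_j)'$, so
\begin{equation}\label{eq:shift}
b(t+1)=\sigma(t)b(t)\bigl(1+O(t^{-2})\bigr).
\end{equation}
The empty gauge has depth $-1$ and $b=\sigma=1$.

By \eqref{eq:ultra}, the edges $f$ with $z(f)>z(e)$ define an equivalence relation that separates the ends of $e$. Testing with the indicator of a class gives $b_e^*\asymp b_e$ on a wedge. Let $T$ be a maximal spanning tree for the weights $z(e)$. Every $f$ on the $T$-path joining the ends of $e$ has $z(f)\ge z(e)$, with equality for at least one $f$.

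\begin{lem}\label{lem:two}
For a gauge of depth $k\ge0$ there are $\eta,C>0$ and automorphisms $g=g(\tau)$ of $H$ such that, on a wedge, every $x\in\cD$ with $d(x,b)\le\eta\log\tau_k$ satisfies
\begin{align}
d(\sigma x,E_x\circ g)&\le y_k\tau_k^{-\eta},\label{eq:iso}\\
d(x^{1-\lambda}b^\lambda,x^0)&\le(1-\lambda)\,d(x,x^0)+\lambda\bigl(d(b,x^0)+C\bigr)\label{eq:disc}
\end{align}
for all $x^0\in\cD$ and $0<\lambda<1$. For the empty gauge, \eqref{eq:disc} holds for all $x\in\cD$.
\end{lem}

\begin{proof}
Choose $\eta$ so that $b_e/b_f\le\tau_j^{-6\eta}$ on a wedge whenever $z(f)>z(e)$ and the first difference is at index $j$. Put $R=\tau_k^\eta$. Then $x_e\le CRb_e$ and $b_fu(f)^2\le RE_x(u)$.

Define $g$ by $(gu)(f)=\sigma_f^{1/2}u(f)$ for $f\in T$. Then $(gu)(e)-\sigma_e^{1/2}u(e)$ is a signed sum of the terms $(\sigma_f^{1/2}-\sigma_e^{1/2})u(f)$ along the $T$-path of $e$. If $z(f)$ and $z(e)$ first differ at $j$, then $|\sigma_f-\sigma_e|\le Cy_j$. The corresponding term, multiplied by $x_e^{1/2}$, is at most
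\[
CRy_j\tau_j^{-3\eta}E_x(u)^{1/2}\le Cy_k\tau_k^{-2\eta}E_x(u)^{1/2}.
\]
Since $\sigma\asymp1$, this proves \eqref{eq:iso}.

H\"older's inequality gives $E_{x^{1-\lambda}b^\lambda}(u)\le E_x(u)^{1-\lambda}E_b(u)^\lambda$, which is half of \eqref{eq:disc}. For the other half we use the dual forms $E^{-1}(J)=\max_uJ(u)^2/E(u)$, $J\in H^*$. Let $u$ solve $E_x(u,\cdot)=J$, and let $i_e=x_eu(e)$ be the current. We claim that
\begin{equation}\label{eq:current}
i_e^2\le\#\Ed\cdot b_e\,E_b^{-1}(J).
\end{equation}
Normalize $E_b^{-1}(J)=1$, so that $E_b(u)\le R^2$. We may assume $|i_e|\ge b_e^{1/2}$, and then $|u(e)|\ge(CR)^{-1}b_e^{-1/2}$. On the other hand $|u(f)|\le Rb_f^{-1/2}\le R^{-2}b_e^{-1/2}$ when $z(f)>z(e)$. So some set $S=\{u>s\}$ separates the ends of $e$ and of no such $f$. For the empty gauge there are no such $f$, and no restriction on $x$ is needed. All currents cross the boundary of $S$ in the same direction, whence
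\[
|i_e|\le J(\one_S)\le E_b(\one_S)^{1/2}\le(\#\Ed\cdot b_e)^{1/2}.
\]
This is \eqref{eq:current}. Thomson's principle and H\"older's inequality now give
\[
E_{x^{1-\lambda}b^\lambda}^{-1}(J)\le\sum_{x_e>0}\frac{i_e^2}{x_e^{1-\lambda}b_e^\lambda}
\le E_x^{-1}(J)^{1-\lambda}\bigl(CE_b^{-1}(J)\bigr)^\lambda .\qedhere
\]
\end{proof}

\subsection{Construction of an approximate orbit}

\begin{pr}\label{pr:orbit}
There are a gauge and a curve $x(t)\in\cD$ with coordinates in $\cH$ such that
\[
d(x(t),b(t))=O(1),\qquad \sum_md\bigl(\Lambda x(m),x(m+1)\bigr)<\infty .
\]
\end{pr}

\begin{proof}
Call a gauge of depth $k\ge0$ \emph{admissible} if, for each $\delta>0$, on some wedge there is $x=x(\tau)\in\cD$ with
\[
\exp d(x,b)\le\tau_k^\delta,\qquad \exp d(\Lambda x,\sigma x)\le1+\delta y_k .
\]
By Lemma~\ref{lem:transfer}, this holds if and only if we can achieve $d(x,b)=o(\log\tau_k)$ and $d(\Lambda x,\sigma x)=o(y_k)$ along one sequence $\tau\to\infty$. We can then do so along every such sequence. When a variable $\tau_{k+1}$ is adjoined we write $\ell=\log\tau_{k+1}$ and $y=y_{k+1}$. The data of an extended gauge are denoted by $b^+,\sigma^+$.

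\emph{Step 1: extension.} Let $k\ge-1$. Suppose that on a wedge in $\tau_0,\dots,\tau_{k+1}$ there is $x^0\in\cD$ with
\begin{equation}\label{eq:seed}
d(x^0,b)\le C_0\ell,\qquad d(\Lambda x^0,\sigma x^0)\le C_0y .
\end{equation}
We show that the gauge has an admissible extension of depth $k+1$.

Put $\lambda=y/\ell$ and $C_1=2C_0+2$. On the compact convex set $\{x\in\cD:d(x,x^0)\le C_1\ell\}$ define
\[
\tilde x=\sigma^{-1}\Lambda x,\qquad \Theta(x)=\tilde x^{1-\lambda}b^\lambda .
\]
We have $d(\sigma\tilde x,\sigma x^0)\le C_1\ell+C_0y$. Thus $d(\tilde x,b)=O(\ell)$ and Lemma~\ref{lem:two} applies. By \eqref{eq:iso}, which is not needed if $k=-1$, we get $d(\tilde x,x^0)\le C_1\ell+(C_0+1)y$. By \eqref{eq:disc},
\[
d(\Theta(x),x^0)\le(1-\lambda)C_1\ell+(C_0+1)y+\lambda(C_0+1)\ell=C_1\ell .
\]
Brouwer's theorem gives a fixed point $x$ of $\Theta$. Choose a sequence $\tau\to\infty$ along which the limits
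\[
z_{k+1,e}=\lim\ell^{-1}\log(x_e^*/b_e)
\]
exist. The triangle inequality for $1/x^*$ gives \eqref{eq:ultra} for the extended list, and $d(x,b^+)=o(\ell)$.

With $\lambda'=\lambda/(1-\lambda)$ and $s=x_e/x_e^*\in[0,1]$, the fixed point equation reads
\[
\tilde x_e/x_e^*=s^{1+\lambda'}(x_e^*/b_e)^{\lambda'}=\bigl(s+O(\lambda)\bigr)\exp\bigl(z_{k+1,e}\,y+o(y)\bigr).
\]
Since $\lambda=o(y)$, we obtain $(\Lambda x)_e=\sigma_e^+x_e+o(y)x_e^*$. Hence $d(\Lambda x,\sigma^+x)=o(y)$, as required.

The empty gauge satisfies \eqref{eq:seed} with $x^0=b$, so an admissible gauge of depth $0$ exists.

\emph{Step 2: an alternative.} For an admissible gauge of depth $k$ put
\[
\psi(\tau,R)=y_k^{-1}\min\bigl\{\exp d(\Lambda x,\sigma x)-1:\ x\in\cD,\ \exp d(x,b)\le R\bigr\}.
\]
Fix $\delta>0$. The least $R\ge1$ with $\psi\le\delta$ is comparable to a monomial, and it is $O(\tau_k^{\delta'})$ for every $\delta'>0$. It is therefore bounded on a wedge. Thus $\psi(\tau,\tau_{k+1})\to0$. By Lemma~\ref{lem:transfer}, on a wedge one of the following holds for some $a>0$:
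\[
\text{(A)}\quad\psi(\tau,\tau_{k+1})\le\tau_k^{-a};\qquad\qquad
\text{(B)}\quad\psi(\tau,\tau_{k+1})\asymp\tau_{k+1}^{-a}.
\]
In case (B), taking $R=\tau_{k+1}^{1/a}$ gives \eqref{eq:seed}, so the gauge extends. Moreover $z_{k+1}\ne0$. Otherwise admissibility of the extension would give $\psi(\tau,\tau_{k+1}^\delta)\le\delta/\tau_{k+1}$, which contradicts (B) when $a\delta<1$.

\emph{Step 3: termination.} We claim that in case (B) the vector $z=z_{k+1}$ is not in the span of $z_1,\dots,z_k$. Suppose $z=\sum_{j=1}^k\alpha_jz_j$. Fix a sequence $\tau\to\infty$ and numbers $\beta\ge2$, $\theta\in\R$. Define $\tau'$ by
\[
\tau_0'=\tau_0,\qquad y_j(\tau')=y_j+\theta\alpha_jy\quad(1\le j\le k),\qquad \tau'_{k+1}=\tau_{k+1}^\beta .
\]
Then $\tau_j'/\tau_j\to1$ for $j\le k$, so $\tau'\to\infty$. Also $\sigma^+(\tau')=\sigma(\tau)(1+\theta zy+o(y))$. Admissibility at $\tau'$ and \eqref{eq:iso} provide $x\in\cD$ with
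\[
x_e^*=b_e\tau_{k+1}^{\beta z_e+o(1)},\qquad d\bigl(\Lambda x,E_{(1+\theta zy)x}\circ g\bigr)=o(y),
\]
where $g=g(\tau)$ does not depend on $\beta$ or $\theta$.

Choose $\varepsilon=\pm1$ so that $\zeta=\max_e\varepsilon z_e>0$. Let $x$ and $x'$ correspond to $(\beta,\theta)=(3,0)$ and $(3+\varepsilon,\varepsilon)$. Let $u$ attain $\Gamma=\max E_{x'}/E_x$. Since $\Lambda x'\le\Gamma\Lambda x$ as forms,
\begin{equation}\label{eq:contra}
E_{(1+\varepsilon zy)x'}(u)\le(1+o(y))\,\Gamma E_x(u)=(1+o(y))E_{x'}(u).
\end{equation}
Now $\Gamma\ge\max_e(x')_e^*/x_e^*=\tau_{k+1}^{\zeta+o(1)}$. If $\varepsilon z_e<\zeta$, then by \eqref{eq:star}
\[
x_e'u(e)^2\le\frac{(x')_e^*}{x_e^*}E_x(u)=o\bigl(E_{x'}(u)\bigr).
\]
So the left side of \eqref{eq:contra} equals $(1+\zeta y+o(y))E_{x'}(u)$, a contradiction. The vectors $z_1,z_2,\dots$ are therefore linearly independent, and case (A) occurs at some depth $k\le\#\Ed$.

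\emph{Step 4.} In case (A), fix $\tau_{k+1}$ at a large constant, select a minimizer $x$ semialgebraically, and put $\tau=\tau(t)$. Then $x(t)$ has coordinates in $\cH$ and $d(x,b)=O(1)$. Furthermore
\[
d(\Lambda x,\sigma x)\le y_k\tau_k^{-a}=-(\tau_k^{-a})'/a,
\]
which is summable over the integers. The ratios $x_e/b_e$ are bounded and eventually monotone. Together with \eqref{eq:shift}, this shows that $d(\sigma(m)x(m),x(m+1))$ is summable too.
\end{proof}

\section{Convergence of the renormalized forms}\label{sec:conv}

Fix the gauge, tree and curve of Proposition~\ref{pr:orbit}, and identify $H$ with $\R^T$ by the coordinates $u(f)$. The \emph{rescaled coordinates} at time $t$ are $\xi_f=b_f(t)^{1/2}u(f)$. As $t\to\infty$, $b_e^{1/2}u(e)$ tends to a nonzero linear functional $\xi(e)$, for every $e\in\Ed$. Hence in rescaled coordinates $x(t)$ tends to a positive definite form $\bar E$.

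Let $G(E)$ be the upper triangular matrix with positive diagonal such that $G(E)^\top E\,G(E)=I$. Then $G(E)^{-1}G(E')=I+O(d(E,E'))$ when $d(E,E')$ is small. For $x\in\cD$ and $l\ge1$ define
\[
\Phi_{x,l}(Y)=G(\Lambda^lx)^\top\,\Lambda^l\bigl(G(x)^{-\top}YG(x)^{-1}\bigr)\,G(\Lambda^lx).
\]
This map fixes $I$ and does not increase $d$. Schur complements preserve positivity of the real part, so $\Phi_{x,l}$ extends to a holomorphic self-map of $\{Y=Y^\top:\operatorname{Re}Y>0\}$. By the Cayley transform and the Schwarz lemma, the holomorphic self-maps of this domain that fix $I$ form a compact family.

\subsection{Absence of rotation}

\begin{lem}\label{lem:rot}
Let $P$ be a limit of derivatives $D\Phi_{x(m),l}(I)$, where $m\to\infty$ and $l=l(m)$ is arbitrary. Every eigenvalue of $P$ of modulus one is a root of unity.
\end{lem}

\begin{proof}
\emph{Step 1: a subadditive functional.} For $x\in\cD$ let
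\[
\cN_x(u,v)=\int_\R\bigl|E_x(\one_{\{u>s\}},v)\bigr|\,ds .
\]
Note that $\cN_x(u,u)=E_x(u)$. Let $\hat u$ be the minimizing extension in Definition~\ref{df:ren}, and put $A_au=\hat u\circ\iota_a$. Since $\hat v$ is orthogonal in energy to the functions vanishing on $V$,
\[
E_{\Lambda x}(\one_{\{u>s\}},v)=\sum_ac_aE_x(\one_{\{A_au>s\}},A_av).
\]
Iterating, we obtain weights $c_w$ and products $A_w$ of such matrices for which
\begin{equation}\label{eq:kraus}
D\Lambda^l(x)[X]=\sum_wc_wA_w^\top XA_w,\qquad
\cN_{\Lambda^lx}(u,v)\le\sum_wc_w\cN_x(A_wu,A_wv).
\end{equation}

To pass to the limit, sort the edges into \emph{nodes}. Edges $e,e'$ are in the same node if $z(e)=z(e')$ and they lie in the same class of the equivalence relation $\{f:z(f)\ge z(e)\}$. The \emph{children} of this node are the classes of $\{f:z(f)>z(e)\}$ inside that class. For $e$ in a node $\nd$, $\xi(e)$ is the increment of a function $\xi^\nd$ on the children. The map $\xi\mapsto(\xi^\nd)$, modulo constants, is injective, and so is an isomorphism by a dimension count. Thus $\bar E$ is a direct sum of uniquely determined Dirichlet forms $\bar E_\nd$ on the sets of children. Put
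\[
\cN(\xi,\xi')=\sum_\nd\cN_{\bar E_\nd}\bigl(\xi^\nd,(\xi')^\nd\bigr).
\]

Suppose that $x\in\cD$, $d(x,x(t))\to0$, and $u,v$ have bounded rescaled coordinates $\xi,\xi'$. Split $E_x(\one_{\{u>s\}},v)=\sum_\nd h_\nd(s)$ by nodes, and let $b_\nd$ be the common value of $b_e$ on $\nd$. Rescaling $s$ by $b_\nd^{1/2}$ shows that $\int|h_\nd|$ differs by $o(1)$ from the $\nd$-th term of $\cN(\xi,\xi')$. Hence, uniformly,
\begin{equation}\label{eq:Nlim}
\cN_x(u,v)\le\cN(\xi,\xi')+o(1).
\end{equation}
The function $h_\nd$ is $O(b_\nd^{1/2})$ and is supported in an interval of length $O(b_\nd^{-1/2})$. So the cancellation between nodes of different rates is $o(1)$ in $L^1$. If all $\xi(e)$ stay away from zero, different nodes of the same rate eventually have disjoint supports. For such $\xi$, \eqref{eq:Nlim} is an equality up to $o(1)$.

Now take $x=x(m)$, and note that $d(\Lambda^lx,x(m+l))\to0$. Put $\tilde A_w=G(x)^{-1}A_wG(\Lambda^lx)$, so that $\sum c_w\tilde A_w^\top\tilde A_w=I$. With Hilbert--Schmidt norms, the measures $\sum c_w\|\tilde A_w\|^2\delta_{\tilde A_w/\|\tilde A_w\|}$ have mass $\dim H$. Let $\kappa$ be a weak limit point. In rescaled coordinates $G(x)$ and $G(\Lambda^lx)$ both tend to $G(\bar E)$, which we absorb into the arguments of $\cN$. Then \eqref{eq:kraus} gives
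\begin{equation}\label{eq:sub}
P(Y)=\int A^\top YA\,d\kappa,\qquad P(I)=I,\qquad \cN(\xi,\xi')\le\int\cN(A\xi,A\xi')\,d\kappa .
\end{equation}
The inequality holds first for generic $\xi$, and then for all $\xi$ by continuity.

\emph{Step 2: the functional has finitely many symmetries.} We have $\cN(\xi,\xi)=|\xi|^2$ and $\cN(\xi,\xi')=\sum_\varphi a_\varphi(\xi)|\varphi(\xi')|$, where $a_\varphi\ge0$ and $\varphi$ runs over a fixed finite set of linear functionals. Let $U$ be any subspace. For $\xi\in U$, the set where $\cN(\xi,\cdot)|_U$ is not differentiable is the union of the hyperplanes $\ker\varphi|_U$ with $a_\varphi(\xi)>0$ and $\varphi|_U\ne0$. As $\xi$ varies, finitely many hyperplanes occur. Their intersection is zero, because $\cN(\xi,\xi)>0$ for $\xi\ne0$. An orthogonal map of $U$ that preserves $\cN$ therefore permutes a finite spanning set of unit normals. So there are only finitely many such maps.

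\emph{Step 3.} Let $P(Y)=\zeta Y$ with $|\zeta|=1$ and $Y\ne0$ complex symmetric. Restrict everything to a real subspace $W$ which is minimal among the subspaces that are invariant under $\operatorname{supp}\kappa$ and on which the form $Y$ is nonzero. Write $[B]=B/\|B\|$. Let $\mathcal S$ be the closure of the set of $[A]$, where $A$ is a nonzero product, possibly empty, of elements of $\operatorname{supp}\kappa$. On $\mathcal S$ consider the Markov operator
\[
\Pi h(B)=\int h([AB])\,\|AB\|^2\,d\kappa(A).
\]
Call a nonempty closed subset of $\mathcal S$ invariant if, together with $B$, it contains $[AB]$ for all $A\in\operatorname{supp}\kappa$ with $AB\ne0$. If $h$ is continuous and $\Pi h\ge h$, then the points of an invariant set at which $h$ is maximal again form an invariant set.

The function $f(B)=B^\top YB$ satisfies $\Pi f=\zeta f$. Let $\Omega$ be a minimal invariant subset of the set where $\|f\|$ is maximal. Then $f\ne0$ on $\Omega$, and strict convexity of the norm gives
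\begin{equation}\label{eq:phase}
f([AB])=\zeta f(B)\qquad(B\in\Omega,\ A\in\operatorname{supp}\kappa,\ AB\ne0).
\end{equation}
By \eqref{eq:sub} and minimality, $\cN(B\xi,B\xi')$ is independent of $B\in\Omega$. In particular, so is $|B\xi|$. By the choice of $W$, the ranges of the elements of $\Omega$ span $W$.

Fix $B\in\Omega$. Then $BB'\ne0$ for some $B'\in\Omega$. For every $k_0$, minimality implies that the elements $[AB]$ with $A$ a product of length at least $k_0$ are dense in $\Omega$. So for infinitely many $k$ there is a product $A_k$ of length $k$ with $BA_kB\ne0$. Approximate the left factor $B$ by normalized products of lengths $l_i$, chosen so that $\zeta^{l_i}\to\zeta_0$. By \eqref{eq:phase},
\[
B_k:=[BA_kB]\in\Omega,\qquad f(B_k)=\zeta_0\zeta^kf(B).
\]
The range of $B_k$ lies in the range $U$ of $B$. Hence $B_k=O_kB$, where $O_k$ is an orthogonal map of $U$ preserving $\cN$. By Step 2 two of the $B_k$ coincide, so $\zeta$ is a root of unity.
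\end{proof}

\subsection{Products of slowly varying matrices}

\begin{lem}\label{lem:lin}
Let $P(t)$ be a square matrix over $\cH$, and put
\[
P_{m,l}=P(m+(l-1)q)\cdots P(m+q)P(m).
\]
Suppose that
\begin{enumerate}
\item all finite products of the matrices $P(t)$, $t\ge t_0$, are uniformly bounded;
\item $P(\infty)$ has no eigenvalue of modulus one other than $1$;
\item for every limit of matrices $P_{m,l(m)}$ with $m\to\infty$, the eigenvalues of modulus one are roots of unity.
\end{enumerate}
Then $P_{m,l}$ converges as $l\to\infty$, for each $m\ge t_0$.
\end{lem}

\begin{proof}
The eigenvalues of $L=P-I$ lie in $\cH[i]$. Group the nonzero ones into classes of comparable modulus, of sizes $\delta_1\gg\dots\gg\delta_r$ in $\cH$. Let zero form a further class. For every $h>0$ the matrix
\[
Q_h=(I-hL)^{-1}=\frac1{1+h}\sum_{j\ge0}\Bigl(\frac h{1+h}\Bigr)^jP^j
\]
is uniformly bounded. For $h=(\delta_a\delta_{a+1})^{-1/2}$ or $h=t/\delta_r$, its eigenvalues tend to $0$ or $1$. By the Riesz formula, the spectral projections $\Pi_a(t)$ of the classes are therefore bounded.

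The matrix $S(t)=\sum_a\Pi_a(t)\Pi_a(\infty)$ has entries in $\cH$ and tends to $I$, so it has bounded variation. The matrix $\tilde P=S^{-1}PS$ is block diagonal.The block of the zero class is unipotent with bounded powers, so it is the identity. On the block of size $\delta_a$, the bounded matrix $Q_{1/\delta_a}$ has eigenvalues bounded away from zero, so its inverse is bounded. This block of $\tilde P$ is therefore $I+\delta_a(L_a+o(1))$, with $L_a$ invertible. Since $S$ has bounded variation, $\tilde P_{m,l}-P_{m,l}\to0$ as $m\to\infty$, uniformly in $l$. So it suffices to prove that the products converge in each block.

If $\delta_a$ is summable, this is clear. If $\delta_a\asymp1$, the products tend to zero by (2). In the remaining case, for each $s>0$, the products over stretches with $\sum\delta_a\to s$ tend to $e^{sL_a}$. By (1) and (3), all eigenvalues of $L_a$ have negative real part. Hence $\|e^{sL_a}\|<1/2$ for some $s$, and the products again tend to zero.
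\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ren}]
The derivative $D\Phi_{x(t),1}(I)$ is a bounded matrix over $\cH$, so it converges. By Lemma~\ref{lem:rot} we can choose $q$ such that the eigenvalues of modulus one of its limit are $q$-th roots of unity. Put
\[
\Phi_t=\Phi_{x(t),q},\qquad \Psi_{m,l}=\Phi_{m+(l-1)q}\circ\dots\circ\Phi_m .
\]
For an orbit $(E_m)$ of $\Lambda$, let $Y_m=G(x(m))^\top E_m\,G(x(m))$. By Proposition~\ref{pr:orbit}, $d(Y_m,I)$ is bounded, and $Y_{m+q}=C_m^\top\Phi_m(Y_m)C_m$ with $\sum\|C_m-I\|<\infty$. Since $\Phi_t$ does not increase $d$,
\begin{equation}\label{eq:shadow}
\sup_l\,d\bigl(Y_{m+lq},\Psi_{m,l}(Y_m)\bigr)\to0\qquad(m\to\infty),
\end{equation}
uniformly for $Y_m$ in a $d$-bounded set. In particular, $\Psi_{m,l}$ and $\Phi_{x(m),lq}$ have the same limits as $m\to\infty$. In the same way, $\lim\Phi_t$ is the $q$-th iterate of $\lim\Phi_{x(t),1}$.

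Fix $r$. Composition with $\Phi_t$ acts linearly on Taylor polynomials of degree $r$ at $I$. Let $P(t)$ be the transpose of its matrix. Its entries lie in $\cH$, and composition of maps corresponds to multiplication of these matrices. Their eigenvalues are products of eigenvalues of the first derivative.

Thus condition (1) of Lemma~\ref{lem:lin} follows from the Cauchy estimates, (2) from the choice of $q$, and (3) from Lemma~\ref{lem:rot}. All Taylor coefficients of $\Psi_{m,l}$ therefore converge as $l\to\infty$. By compactness the maps converge locally uniformly.

By \eqref{eq:shadow}, $Y_m$ is a Cauchy sequence in each residue class. Since $G(x(m))$ converges to an invertible matrix in rescaled coordinates, the theorem follows. The effective resistances of the approximating form lie in $\cH$, which gives the last assertion.
\end{proof}

\section{Eigenmaps on fractal spaces}\label{sec:eig}

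We now prove Theorem~\ref{thm:main}. Norms and inner products are those of $L^2(\mu)$.

\subsection{Cell graphs and renormalization}

Distinct cells $K_w$ of the same level meet only at points $\pi(w\omega)$, $\omega\in\cP$. A point has at most $N\#\cP$ addresses, since they become critical when their common prefix is deleted. So the cell graphs have uniformly bounded degree, and they are connected because $K$ is. For $f$ of level $m$,
\begin{equation}\label{eq:mono}
\cE_{m+1}(f)\le\cE_m(f),\qquad\sum_{|w|=k}p_w^2\,\cE_{m-k}(f\circ F_w)\le\cE_m(f).
\end{equation}
For fixed $k$ and large $m$, the edges missing from this sum correspond to the unordered pairs $w\omega,w'\omega'$ with $w\ne w'$, $\omega,\omega'\in\cP$ and $\pi(w\omega)=\pi(w'\omega')$. The conductance of such a \emph{junction edge} is $p_wp_{w'}p_{\omega|_{m-k}}p_{\omega'|_{m-k}}$.

We store these conductances in auxiliary vertices. Let $V=\cP\sqcup\cP^2$ and fix $o\in\cP$. For large $m$, let $E_m$ be the trace of $\cE_m$ on the terminals, plus
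\[
\sum_{\omega,\omega'}p_{\omega|_m}p_{\omega'|_m}\bigl(u(\omega,\omega')-u(o)\bigr)^2 .
\]
Let $V'=\{i\omega:1\le i\le N,\ \omega\in\cP\}\sqcup\cP^2$, which contains $V$. Then $E_{m+1}=\Lambda E_m$, where $\Lambda$ is given by the following maps $V\to V'$.
\begin{itemize}
\item For each $i$, send $\omega$ to $i\omega$ and all of $\cP^2$ to $io$, with weight $p_i^2$.
\item For each junction pair $i\omega,j\omega'$, send $(\omega,\omega')$ to $i\omega$ and everything else to $j\omega'$, with weight $p_ip_j$.
\item For each $(\omega,\omega')$, send $(\omega^+,(\omega')^+)$ to $(\omega,\omega')$ and everything else to $o$, with weight $p_{\omega_1}p_{\omega_1'}$.
\end{itemize}

The trace of $\cE_m$ on $\{w\omega:|w|=k,\ \omega\in\cP\}$ is likewise a fixed sum of copies of $E_{m-k}$. So Theorem~\ref{thm:ren} has two consequences for any fixed finite set of addresses $w\omega$.
\begin{enumerate}
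\item[(F1)] In each residue class, the trace of $\cE_m$ on this set is within distance $o(1)$ of a form with coefficients in $\cH$. The forms for different classes are comparable.
\item[(F2)] The effective resistance $R_m$ of $\cE_m$ between two disjoint nonempty subsets is comparable to one of the rates $1/b_f(m)$.
\end{enumerate}
For (F2) we use that the effective conductance in a fixed finite network is comparable to the weakest edge on the best path.

\subsection{Reduction to finitely many points}

The largest resistance between terminals may give the wrong normalization, since some terminals can be almost disconnected from the mass. Instead, let $s$ be the smallest of the rates $1/b_f$ for which the set
\[
\mathcal A=\{\omega\in\cP:\ R_m(w\omega,\cP)=O(s(m))\text{ for each word }w\}
\]
is nonempty. By minimality, every $\omega\in\cP$ has a word $w_\omega$ with
\begin{equation}\label{eq:far}
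R_m(w_\omega\omega,\cP)\ge c\,s(m).
\end{equation}
The total conductance at a cell is $O(p_{\max}^{2m})$. Hence the base $\rho$ of $s$ satisfies $\rho\ge p_{\max}^{-2}>1/Z$.

\begin{lem}\label{lem:sample}
There are $\vartheta<1$ and a Borel map $\chi$ from infinite words to $\cP$ such that the operators $S_kf(wy)=f(w\chi(y))$, $|w|=k$, satisfy
\begin{equation}\label{eq:sample}
\|f-S_kf\|\le C\vartheta^k\bigl(s(m)\cE_m(f)\bigr)^{1/2}
\end{equation}
for all $k,m$ and all $f$ of level $m$. If $\rho\,p_{\min}^2>1$, the same holds in the uniform norm.
\end{lem}

\begin{proof}
For $\omega\in\mathcal A$ and a letter $i$, choose $i\cdot\omega\in\cP$ with $R_m(i\omega,i\cdot\omega)=O(s(m))$. By \eqref{eq:mono} and the triangle inequality, $i\cdot\omega\in\mathcal A$. The nonempty sets $y_1\cdot(y_2\cdots(y_l\cdot\mathcal A))$ decrease with $l$. Let $\chi(y)$ be the first element of their intersection, in a fixed ordering of $\cP$.

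If $k\ge m$ then $S_kf=f$. Let $k<m$ and let $x=x|_k\,y$ be an address. There are $\omega^k,\dots,\omega^m\in\mathcal A$ with $\omega^k=\chi(y)$ and $\omega^j=x_{j+1}\cdot\omega^{j+1}$. Telescoping along the addresses $x|_j\,\omega^j$ gives
\[
|f(x)-S_kf(x)|\le C\sum_{j=k}^{m-1}\bigl(s(m-j)\,\cE_{m-j}(f\circ F_{x|_j})\bigr)^{1/2}.
\]
By \eqref{eq:mono}, the squared $L^2(\mu)$ norm of the $j$-th term is at most $Z^{-j}s(m-j)\cE_m(f)$. Its squared supremum is at most $p_{\min}^{-2j}s(m-j)\cE_m(f)$. Finally, $s(m-j)\le C\rho_1^{-j}s(m)$ for any fixed $\rho_1<\rho$.
\end{proof}

In particular, the union over $m$ of the balls $\{\|f\|^2+s(m)\cE_m(f)\le1\}$ is precompact in $L^2(\mu)$. It is precompact in $L^\infty(\mu)$ if $\rho\,p_{\min}^2>1$.

Let $0=\beta_{0,m}<\beta_{1,m}\le\cdots$ be the eigenvalues of $\cE_m$ relative to $\|\cdot\|^2$.

\begin{lem}\label{lem:order}
For each $j$ we have $\beta_{j,m}\le C_j/s(m)$. For $j\ge\#\cP$ we have $\beta_{j,m}\ge c/s(m)$.
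\end{lem}

\begin{proof}
If $f$ vanishes on $\cP$ then $S_0f=0$. The lower bound follows from \eqref{eq:sample} and the min-max principle.

Let $L=\max|w_\omega|$. At level $m-L$, let $h_\omega$ be the harmonic function which is $1$ at $\omega$ and $0$ at the other terminals. These functions sum to $1$, so $\int h_\omega\,d\mu\ge1/\#\cP$ for some $\omega$. Let $f$ minimize the energy at level $m-L+|w_\omega|$, subject to $f(w_\omega\omega)=1$ and $f|_\cP=0$. The maximum principle gives $f\circ F_{w_\omega}\ge h_\omega$, so $\|f\|\ge c$. By \eqref{eq:mono} and \eqref{eq:far}, $\cE_m(f)\le C/s(m)$.

Copies of $f$ in the $k$-cells give $N^k$ functions of level $m+k$. They are orthogonal in both norm and energy, and their Rayleigh quotients are at most $C_k/s(m+k)$.
\end{proof}

\begin{lem}\label{lem:mass}
There is $\gamma\in(0,\infty)$ with $M_m(1)\sim\gamma Z^m$. Uniformly in $f$ of level $m$,
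\[
\bigl|M_m(f)/M_m(1)-\|f\|^2\bigr|\le o(1)\bigl(\|f\|^2+s(m)\cE_m(f)\bigr).
\]
\end{lem}

\begin{proof}
Counting junction edges gives $0\le M_{m+1}(1)-ZM_m(1)\le Cp_{\max}^{2m}$, and $p_{\max}^2<Z$. This proves the first claim. In the same way, $Z^{-m}M_m(g)\to\gamma\|g\|^2$ and $Z^{-m}\cE_m(g)\to0$ for $g$ of a fixed level.

On each edge, estimate the value of $f$ at the lighter cell by its value at the heavier cell plus the increment. Since the degrees are bounded, this gives
\[
M_m(f)\le CZ^m\|f\|^2+C\cE_m(f).
\]
Suppose $f_m\to f$ in $L^2(\mu)$ and $s(m)\cE_m(f_m)\le1$. Apply this inequality to $f_m-g$, with $g$ of fixed level and close to $f$. As $Z^ms(m)\to\infty$, we find that $Z^{-m}M_m(f_m)\to\gamma\|f\|^2$. Precompactness completes the proof.
\end{proof}

\subsection{Convergence of averaging Laplacians}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)--(3)]
Fix a residue class. Let $\tilde s\ge cs$ be a positive multiple of a rate, and define the resolvent $\cG_m$ on $L^2(\mu)$ by
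\[
\langle\cG_mg,g\rangle=\sup_{f\text{ of level }m}\frac{\langle f,g\rangle^2}{\|f\|^2+\tilde s(m)\cE_m(f)} .
\]
Replace $f$ by $S_kf$ in the inner product and in the norm. By \eqref{eq:sample}, this changes $\cG_m$ by $O(\vartheta^k)$ in operator norm, uniformly in $m$. The new operator acts on the fixed finite-dimensional range of $S_k$. It is the resolvent of the trace of $\tilde s\cE_m$ on those addresses $w\omega$, $|w|=k$, for which $\mu(\chi=\omega)>0$. By (F1) it differs by $o(1)$ from a bounded matrix over $\cH$, so it converges. Therefore $\cG_m$ converges in norm to a compact operator $\cG$.

Taking $\tilde s=s$ and using Lemma~\ref{lem:order}, we see that $s(m)\beta_{j,m}$ has a finite limit, which is positive for $j\ge\#\cP$. Suppose the limit is zero for some $j\ge1$. Let $\beta^0_{j,m}$ be the eigenvalues of the finite trace problem above with $k=0$. By \eqref{eq:sample} and the min-max principle,
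\[
\beta_{j,m}^{-1/2}=(\beta_{j,m}^0)^{-1/2}+O\bigl(s(m)^{1/2}\bigr).
\]
Thus $\beta_{j,m}\sim\beta^0_{j,m}$. By (F1), this is asymptotic to a constant times a rate, and the rate does not depend on the residue class. Lemma~\ref{lem:mass} and the min-max principle give
\[
\frac1{M_m(1)\lambda_{j,m}}=\frac{1+o(1)}{\beta_{j,m}}+o(s(m))\sim\frac1{\beta_{j,m}} .
\]
This proves (1), with $\mathfrak r(m)=1/(Z^ms(m))$.

For (2), fix $j\ge1$ and take $\tilde s\sim1/\beta_{j,m}$. The set $J$ containing $j$ indexes the eigenvalues of $\cG_m$ that tend to $1/2$. So $J$ is finite, and $\#J=\dim\ker(\cG-\frac12)$. Lemma~\ref{lem:mass}, after polarization, shows that the $\phi_{i,m}$, $i\in J$, are asymptotically orthonormal in $L^2(\mu)$. It also shows that $\|(\cG_m-\frac12)\phi_{i,m}\|\to0$. Every limit point of this family is therefore an orthonormal basis of $\ker(\cG-\frac12)$. Fix one such basis $(\phi_i)_{i\in J}$.

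Bases for different sets $J$ are orthogonal, again by Lemma~\ref{lem:mass}. The condition on the base of $\mathfrak r$ says that $\rho\,p_{\min}^2>1$. In that case precompactness in $L^\infty(\mu)$ gives uniform convergence.

For (3), take $\tilde s=\alpha s/\gamma$ with $\alpha>0$. Then $\cG$ equals $(I-\alpha\cL)^{-1}$ on the closed span of the $\phi_j$, and vanishes on its orthogonal complement. As a limit of Markov operators, $\cG$ is Markov. Letting $\alpha\to0$ shows that the orthogonal projection onto this span is Markov, so it is a conditional expectation.
\end{proof}

\subsection{Random sampling}

\begin{proof}[Proof of Theorem~\ref{thm:main}(4)]
Let $n_w$ be the number of samples in the $m$-cell $K_w$. For large $n$ there are at most $p_{\min}^{-m}\le n$ cells. Chernoff's inequality and the Borel--Cantelli lemma give $\max_w|n_w/(np_w)-1|\to0$ almost surely.

The operator $\cL_{m,n}$ equals $-I$ on functions that sum to zero in every cell. On functions of level $m$ it is described by $\cE_m$ and $M_m$, with $n_w/n$ in place of $p_w$. Both forms change by a uniform factor $1+o(1)$. This affects neither Lemma~\ref{lem:mass}, nor the asymptotics of the eigenvalues, nor the limits of $\cG_m$.
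\end{proof}

\section{Biased sampling from the Sierpinski gasket}\label{sec:SG}

Let $K$ be the gasket with vertices $v_1,v_2,v_3$ and maps $F_i(x)=(x+v_i)/2$. Assume $p_3\le p_1,p_2$. With $\{i,j,k\}=\{1,2,3\}$, put
\[
r_i=p_i^{-2},\qquad\rho_k=r_k+\frac{r_ir_j}{r_i+r_j},\qquad\varkappa=\frac{r_1^2+r_2^2}{(r_1+r_2)^2}.
\]
The threshold below is the one given by Sabot's criterion \cite{Sab97} for the existence of an eigenform. Shorted gaskets also occur in \cite{HY19}, as limits of a different family of forms.

\begin{thm}\label{thm:SG}
On the gasket, Theorem~\ref{thm:main} holds with $q=1$, with uniform convergence, and with $\mathfrak r_j=\mathfrak r$ for all $j\ge1$.
\begin{enumerate}
\item If $\rho_3<r_1+r_2$, then $\mathfrak r(m)=(Z\rho)^{-m}$ for some $\rho\in[\rho_3,r_1+r_2)$. The operator $\cL$ is the Laplacian on $L^2(\mu)$ of a self-similar resistance form with resistance factors $r_i/\rho$, and the $\phi_j$ separate the points of $K$.
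\item If $\rho_3=r_1+r_2$, then $\mathfrak r(m)=(Z\rho_3)^{-m}\,m^{-\varkappa^2/(1+\varkappa^2)}$.
\item If $\rho_3>r_1+r_2$, then $\mathfrak r(m)=(Z\rho_3)^{-m}$.
\end{enumerate}
In cases (2) and (3), every $\phi_j$ is constant on every segment $F_w([v_1,v_2])$.
\end{thm}

For $p_1=p_2$, the eigenmaps collapse exactly when $p_3/p_1\le\sqrt{2/3}$. At the threshold, the power law in the cell size $\epsilon$ acquires a factor $|\log\epsilon|^{-1/5}$. For uniform sampling $Z\rho=5$, and we recover the spectral part of the conjecture on cellular averages in \cite[Section 6.3]{AAB}.

\begin{proof}
Represent the trace of $\cE_m$ on the vertices as a star with resistances $a_1,a_2,a_3$, and use primes for level $m+1$. The centers of three such stars form a triangle with side resistances
\[
t_k=r_ia_j+r_ja_i+(r_ir_j)^{(m+1)/2},
\]
where the last term is the junction edge. With $t=t_1+t_2+t_3$, the $\Delta$--Y transform gives
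\begin{equation}\label{eq:SG}
a_i'=r_ia_i+t_jt_k/t .
\end{equation}

Short the junction edges, and short $v_i$ to $v_j$ in each $1$-cell. This gives
\[
R_{m+1}(v_k,\{v_i,v_j\})\ge\rho_kR_m(v_k,\{v_i,v_j\}).
\]
Hence $a_i+a_j\ge c\max(\rho_i,\rho_j)^m$. So the junction term changes $t_k$ only by a factor $1+O(\vartheta^m)$, for some $\vartheta<1$. By \eqref{eq:SG},
\begin{equation}\label{eq:pair}
a_i'+a_j'=(r_i+r_j)(a_i+a_j)\bigl(1+O(\vartheta^m)\bigr)-t_k^2/t .
\end{equation}

By (F2), either the three sums $a_i+a_j$ are comparable, or $a_i+a_j=o(a_k)$ for some $k$. In the first case their common base $\rho$ is at least $\rho_3$, and \eqref{eq:pair} gives $\rho<r_1+r_2$. In the second case
\[
a_k'/a_k\to\rho_k,\qquad(a_i'+a_j')/(a_i+a_j)\to r_i+r_j .
\]
Thus $\rho_k\ge r_i+r_j$, which forces $r_k>r_i,r_j$ and so $k=3$. The first case therefore occurs exactly when $\rho_3<r_1+r_2$.

In both cases $F_1(v_3)$ and $F_2(v_3)$ are at resistance comparable to $\max a_i$ from the set of vertices. Every terminal is the tail of an address of one of these points. Hence $s\asymp\max a_i$, and its base is at least $\rho_3>p_{\min}^{-2}$, so the convergence is uniform. Since the resistances between terminals are $O(s)$, \eqref{eq:sample} also gives $\beta_{1,m}\ge c/s(m)$. Thus all eigenvalues have the same rate.

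\emph{Case (1).} The limits of the rescaled traces along the residue classes form a periodic orbit of $\rho\Lambda_0$, where $\Lambda_0$ is the renormalization map with the junction edges shorted. We show that this orbit is a fixed point.

A nonconstant harmonic function is nonconstant on each of the three $1$-cells, since a current cannot use just one side of the triangle. The three cell currents are not all proportional either. Indeed, if they were $\alpha_iJ$ with $\alpha_i\ne0$, Kirchhoff's law would give $J_i/\alpha_i=-J_j/\alpha_j$ for all $i\ne j$, and so $J=0$. Since $\dim H=2$, it follows that $\Lambda_0$ strictly increases $\min E'/E$ unless $E$ and $E'$ are proportional. Applying this to consecutive forms shows that the periodic orbit is a fixed point.

The junction errors are summable in $d$, so $s(m)=\rho^m$. As $r_i<\rho$, the fixed point is a regular harmonic structure and defines a self-similar resistance form \cite{Kig01}. Its finite traces are the limits of those of $s(m)\cE_m$. The approximation by $S_k$ therefore identifies $\cG$ with its resolvent. The span of its eigenfunctions is dense in the form domain, and hence in $C(K)$.

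\emph{Cases (2) and (3).} Put $a=a_1+a_2$ and $h=a/a_3$, so that $h\to0$. In case (3), $h$ decays exponentially and $a_3'/a_3=\rho_3+O(h+\vartheta^m)$. Hence $a_3\sim c\rho_3^m$.

In case (2) we have $h'/h\to1$, so $\vartheta^m=o(h^2)$. With $\theta_i=r_i/(r_1+r_2)$, equation \eqref{eq:SG} gives
\[
a_i'=r_ia_i+\theta_i(r_1a_2+r_2a_1)+O(ha),\qquad i=1,2 .
\]
The linear part is a positive matrix with Perron vector $(\theta_1^2,\theta_2^2)$. Therefore $a_i/a=\theta_i^2/\varkappa+O(h)$. Substituting in \eqref{eq:SG} and \eqref{eq:pair}, and writing $\delta=(\theta_1\theta_2)^2$, we obtain
\[
\frac{a_3'}{\rho_3a_3}=1+\delta h+O(h^2),\qquad
\frac{a'}{\rho_3a}=1-\delta\varkappa^{-2}h+O(h^2).
\]
Hence $1/h=\delta(1+\varkappa^{-2})m+O(\log m)$, and then $a_3\sim c\rho_3^mm^{\varkappa^2/(1+\varkappa^2)}$.

In both cases, the rescaled resistances of the junction edges, and between $F_w(v_1)$ and $F_w(v_2)$, tend to zero. The remaining resistances are determined by $\lim a_3/s$, which does not depend on the residue class. So we may take $q=1$. Each $\phi_j$ is a uniform limit of functions of finite level with bounded rescaled energy. It is therefore continuous on $K$, and $\phi_j(F_w(v_1))=\phi_j(F_w(v_2))$ for all $w$. The last assertion follows by continuity.
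\end{proof}

\end{document}
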